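# Connectivity priors in graph cut segmentation: one reduction for three problems

Claude

*Autonomous unpublished manuscript*

## Abstract

*Vicente, Kolmogorov and Rother studied the minimization of a graph cut energy on a general graph under three connectivity constraints. They showed that all three problems are NP-hard, and that two of them stay so without pairwise terms. We give a short, self-contained proof of their full theorem.*

*The proof merges two known set cover gadgets into one reduction from the hitting set problem. The three instances share their nodes and unary terms, and a single argument shows that each minimum equals the size of a smallest hitting set.*

## 1. Introduction

A binary energy with submodular pairwise terms can be minimized by one maxflow computation, but the resulting foreground need not be connected. Vicente, Kolmogorov and Rother [9] proposed three ways of requiring connectivity. One can ask for a connected foreground, for a foreground path between two given nodes, or for such a path with a prescribed width. Their Theorem 1 states that each requirement makes the problem NP-hard.

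**Two kinds of constraints** The first requirement resembles the Steiner tree problem, where many terminals must be joined. The other two involve only two terminals. They are hard because distant parts of a path can share a cost. It is therefore natural to use separate reductions, each with its own correctness proof.

**Our approach** We show that one argument suffices. Given a family of sets, we create a node for each set and force the foreground to reach it. The node can be entered only through a "gate" belonging to an element of that set. Using gates of an element costs one unit in total, however many are used. The minimum energy is then the least number of elements that meet all the sets. The three problems differ in how a gate makes its element pay, and this takes one line for each.

**Related work** The proof of the theorem is deferred in [9] to the report [10]. As we recall it, the report reduces from Steiner tree for the first problem and from vertex cover for the path problems. We did not have its text at hand, so our comparison with it rests on this recollection. According to [9], hardness of the first problem on grids also follows by modifying an argument of Zeng et al. [12].

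Both gadgets that we use are known. Our graph for the first problem is a subdivision of the usual graph that reduces set cover to node-weighted Steiner tree; see Klein and Ravi [8]. Our graph for the path problems is the chain of parallel choices used for minimum color, or minimum label, paths [11, 6, 5]. The closest construction that we have checked is that of Duan and Xu [4], who attach shared "set nodes" to such a chain to prove hardness of a connectivity preserving node cut problem. Chechik et al. [1] use a related construction for secluded paths. These last two problems differ from ours, and their reductions involve rescaled weights or large blocks of auxiliary nodes.

Our contribution is the simplification. After subdivision, the two gadgets differ only in one edge per gate. They can then share one source problem, one optimal labeling and one lower bound argument.

## 2. Problem formulation

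We keep the notation of [9]. The input contains two undirected graphs $(\mathcal V,\mathcal E)$ and $(\mathcal V,\mathcal F)$, whose edge sets may differ. A labeling $\boldsymbol x\in\{0,1\}^{\mathcal V}$ has *foreground* $[\boldsymbol x]=\{p\mid x_p=1\}$ and energy

$$E(\boldsymbol x)=\sum_{p\in\mathcal V}E_p(x_p)+\sum_{(p,q)\in\mathcal E}E_{pq}(x_p,x_q).\tag{1}$$

Every pairwise term must be submodular: $E_{pq}(0,0)+E_{pq}(1,1)\le E_{pq}(0,1)+E_{pq}(1,0)$.

Adjacency, paths and connectivity always refer to $\mathcal F$. Given nodes $s,t$ and a set $\mathcal Q_p\subseteq\mathcal V$ for each node $p$, the constraints are:

**C0** *The foreground is connected.*

**C1** *Some path from $s$ to $t$ lies in the foreground.*

**C2** *Some path from $s$ to $t$ has $\mathcal Q_p\subseteq[\boldsymbol x]$ for each of its nodes $p$.*

We take all paths to be simple, since deleting cycles preserves both path conditions. Minimizing (1) subject to **C0**, **C1** or **C2** is called problem **P0**, **P1** or **P2**, respectively.

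**Theorem 1** (Vicente, Kolmogorov and Rother [9])**.** *Each of* **P0**, **P1** *and* **P2** *is NP-hard. For* **P0** *and* **P2** *this holds even when $\mathcal E=\varnothing$.*

We reduce from the *hitting set* problem. Its input is a finite set $U$ with nonempty subsets $S_1,\dots,S_m$, where $m\ge1$. A hitting set is a subset of $U$ that meets every $S_i$, and the task is to find the least size $\tau$ of such a set. Choosing one element from each $S_i$ shows that $\tau\le m$.

This problem is NP-hard, since it contains vertex cover [7]. One can also start directly from satisfiability [2]. For a CNF formula in $n$ variables, let $U$ be the set of literals, and take as sets the clauses and the $n$ pairs $\{z,\neg z\}$. The hitting sets of size at most $n$ are exactly the satisfying assignments.

## 3. The reduction

We describe the instances in section 3.1 and compute their minimum in section 3.2.

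### 3.1. Construction

**Graph** The nodes are the *elements* $u\in U$, the *hubs* $h_0,\dots,h_m$, and a *gate* $g_{iu}$ for every $i\in\{1,\dots,m\}$ and $u\in S_i$. Put $s=h_0$ and $t=h_m$. The edges of $\mathcal F$ join $h_0$ to every element, and join each gate $g_{iu}$ to two nodes (Fig. 1):

$$u\text{ and }h_i\ \text{ for }\mathbf{P0},\qquad\qquad h_{i-1}\text{ and }h_i\ \text{ for }\mathbf{P1}\text{ and }\mathbf{P2}.$$

For **P2** let $\mathcal Q_{g_{iu}}=\{g_{iu},u\}$, and let $\mathcal Q_p=\{p\}$ for all other nodes.

**Energy** Define

$$E(\boldsymbol x)=\sum_{u\in U}x_u\;+\;m\sum_{i=0}^m(1-x_{h_i})\;+\;\underbrace{\sum_{i=1}^m\sum_{u\in S_i}x_{g_{iu}}(1-x_u)}_{\text{for }\mathbf{P1}\text{ only}}.\tag{2}$$

All terms are nonnegative. The pairwise terms vanish at $(0,0)$ and $(1,1)$, so they are submodular. For **P0** and **P2** we have $\mathcal E=\varnothing$.

```
(a)       ┌── a ───── g1a ──┐
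          │                 ├── h1
          │       ┌── g1b ──┘
     h0 ──┼── b ──┤
          │       └── g2b ──┐
          │                 ├── h2
          └── c ───── g2c ──┘

(b)  a ─┐      ┌─ g1a ─┐      ┌─ g2b ─┐
     b ─┼─ h0 ─┤       ├─ h1 ─┤       ├─ h2
     c ─┘      └─ g1b ─┘      └─ g2c ─┘
```

Figure 1. **The graph $(\mathcal V,\mathcal F)$ for $S_1=\{a,b\}$ and $S_2=\{b,c\}$.** *(a) Problem P0. (b) Problems P1 and P2. In all three, an optimal foreground consists of the hubs, the element $b$ and its two gates.*

### 3.2. Correctness

**Theorem 2.** *In each of the three instances, the constrained minimum of* (2) *equals $\tau$.*

*Proof.* **Upper bound** Let $T$ be a hitting set of size $\tau$, and pick $u_i\in T\cap S_i$ for each $i$. Take as foreground all hubs, the elements of $T$, and all gates $g_{iu}$ with $u\in T$. Only the first sum in (2) is nonzero, so the energy is $\tau$.

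In **P0**, each $h_i$ with $i\ge1$ is adjacent to the foreground gate $g_{iu_i}$, each foreground gate to an element of $T$, and each element to $h_0$. Thus **C0** holds. In **P1** and **P2**, the path $h_0,g_{1u_1},h_1,\dots,g_{mu_m},h_m$ shows that **C1** and **C2** hold.

**Lower bound** Let $\boldsymbol x$ be feasible. If some hub has label 0, then $E(\boldsymbol x)\ge m\ge\tau$. So assume that all hubs are in the foreground, and fix $i\ge1$.

There is a foreground path from $s$ to $h_i$. In **P0** this follows from connectivity. In **P1** and **P2**, take an initial part of the path given by the constraint. That path visits $h_0,\dots,h_m$ in order, and in **P2** it lies in the foreground because $p\in\mathcal Q_p$.

The path enters $h_i$ from a gate $g_{iu}$ with $u\in S_i$. The terms of (2) that involve $x_u$ then sum to at least 1:

- In **P0**, the node before the gate must be $u$, so $x_u=1$.
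- In **P1**, we have $x_{g_{iu}}=1$, so $x_u+x_{g_{iu}}(1-x_u)=1$.
- In **P2**, we have $u\in\mathcal Q_{g_{iu}}\subseteq[\boldsymbol x]$, so $x_u=1$.

The elements found for $i=1,\dots,m$ form a hitting set $T$. No term of (2) is negative, and none involves two elements. Hence $E(\boldsymbol x)\ge|T|\ge\tau$. ∎

The instances can be built in polynomial time, and those for **P0** and **P2** have no pairwise terms. Since computing $\tau$ is NP-hard, Theorem 1 follows. ∎

## 4. Properties of the reduction

The following observations are not needed for the proof.

**Restricted instances** The terms of (2) take values in $\{0,1,m\}$, so all three problems are strongly NP-hard. For **P1** and **P2** the graph $(\mathcal V,\mathcal F)$ is planar, being a chain of parallel paths with leaves attached at one end. For **P2**, each $\mathcal Q_p$ consists of $p$ and at most one other node.

**Symmetric pairwise terms** The coherency terms in the experiments of [9] are nonnegative multiples of $|x_p-x_q|$. For binary labels,

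$$x_p(1-x_q)=\tfrac12|x_p-x_q|+\tfrac12x_p-\tfrac12x_q.$$

The last two summands can be moved into the unary terms. Thus **P1** is NP-hard on general graphs even when every pairwise term is $\frac12|x_p-x_q|$.

**Approximation** The lower bound argument turns any feasible $\boldsymbol x$ into a hitting set of size at most $E(\boldsymbol x)$ in polynomial time. If a hub has label 0, take one element from each set. Otherwise find the paths by graph search, restricted in **P2** to nodes $p$ with $\mathcal Q_p\subseteq[\boldsymbol x]$.

It is NP-hard to approximate set cover, or equivalently hitting set, within any constant factor; see [3]. By Theorem 2, the same holds for **P0**, **P1** and **P2** with nonnegative terms, and for **P0** and **P2** even when $\mathcal E=\varnothing$.

## 5. Conclusions and Future Work

We derived every part of the hardness theorem of [9] from one reduction. Each constraint forces a foreground path into every hub, and the last gate on that path names an element that must be paid for.

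Like the theorem itself, the proof concerns general graphs $(\mathcal V,\mathcal E)$ and $(\mathcal V,\mathcal F)$ and general sets $\mathcal Q_p$. It does not address the narrower setting where both graphs are pixel grids and each $\mathcal Q_p$ is a small disk. It would be interesting to know which grid versions admit a hardness proof of similar length.
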